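# FINITE RANGE COVARIANCES THAT FORCE AN EXPONENTIAL INEQUALITY FOR ASSOCIATED VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Exponential inequalities for associated variables rest on one assumption about the covariances and another about the tails. We ask when the first makes the second redundant, and answer this for strictly stationary sequences whose covariance has finite range. According to an algebraic criterion, either all associated sequences with the given covariance obey a common stretched exponential inequality, or one of them has no moment of order larger than two. The stretching exponent may be arbitrarily small, but for two explicit families of covariances the Laplace transform is necessarily finite everywhere. Some covariances cannot be attained by bounded associated variables, and some are attained only by the Gaussian sequence.

**Keywords:** association, exponential inequalities, spectral density, Gaussian characterization.

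**AMS Subject Classification (2020):** 60E15, 60F10, 60G10, 62E10.

## 1. Introduction

For associated variables, introduced by Esary, Proschan, Walkup [3], the covariances measure the distance to independence, so exponential inequalities are naturally stated in terms of them. Ioannides, Roussas [6] proved such an inequality for bounded variables. Oliveira [12] replaced boundedness by the existence of a Laplace transform, truncating the variables and estimating the discarded tails without using association. His bounds were improved by Sung [14] and Xing, Yang, Liu [15], and semiexponential tails were treated, for weakly dependent sequences, by Merlevède, Peligrad, Rio [10]. In all these results the tails are the object of a separate assumption.

This article asks whether the two assumptions are really separate. *Can the covariances of an associated sequence force the existence of its Laplace transform, or rule out boundedness?* For independent variables they cannot, but in general both things happen. For instance, suppose that a strictly stationary associated sequence has covariances

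$$641,\ 240,\ 32,\ 256,\ 256,\ 0,\ 0,\dots$$

at lags $0,1,2,\dots$ Then it is unbounded and its Laplace transform is finite everywhere. So the marginal assumption of [6] always fails and that of [12] always holds. If the covariances are

$$161,\ 56,\ 0,\ 64,\ 64,\ 0,\ 0,\dots$$

then the sequence is Gaussian.

Our main theorem identifies all finite range covariances that imply a stretched exponential inequality with no further assumption. They lie on the boundary of the set of covariances, as their spectral density must have a zero. For every other finite range covariance, Chebyshev's inequality is optimal up to logarithms.

We know of no earlier treatment of this question. Its starting point is Pitt's theorem [13], by which every nonnegative covariance is attained by an associated Gaussian sequence. The compatibility between covariances and the set of values of a process, without association, is studied in Emery, Lantuéjoul [2]. Our criterion is a stationary analogue of asking whether a nonnegative rank one matrix can be subtracted from a doubly nonnegative matrix (see Berman, Shaked-Monderer [1] for these cones). Earlier ideas used in the proofs are credited where they appear.

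Section 2 introduces the criterion and some auxiliary results. Section 3 deals with the tails, and section 4 with the Laplace transform, including some covariances of infinite range. Section 5 discusses bounded and Gaussian variables, and section 6 collects the conclusions.

## 2. Definitions, preliminary results and notation

A sequence $X=(X_i)_{i\in\mathbb Z}$ is associated if any two coordinatewise increasing, square integrable functions of finitely many of its terms have nonnegative covariance. Independent variables are associated. Association is preserved by increasing maps, unions of independent families, weak limits [3], and the change of $X$ into $-X$. A Gaussian family with nonnegative covariances is associated [13].

Call an even sequence $\gamma$ *admissible* if it is nonnegative and positive semidefinite, with $\gamma(0)>0$. Let $\mathcal A(\gamma)$ be the class of centered, strictly stationary, associated sequences with $\operatorname{Cov}(X_0,X_k)=\gamma(k)$. It always contains a Gaussian sequence. We write $S_n=X_1+\dots+X_n$. Unless otherwise stated, $c$ and $C$ are positive constants depending only on $\gamma$.

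For summable $\gamma$, put $f(t)=\sum_k\gamma(k)e^{\mathrm ikt}$. We say that $\gamma$ has *range* $m$ if $\gamma(m)>0$ and $\gamma(k)=0$ for $k>m$. In this case let
$$Q(z)=a_0+a_1z+\dots+a_dz^d$$
be the monic polynomial whose roots are the points $e^{\mathrm i\theta}$ with $f(\theta)=0$, each taken with half the order of the zero. As $f$ is even and $f(0)>0$, $Q$ is a product of factors $1+z$ and $1-2z\cos\theta+z^2$. Hence it is real, $a_0=a_d=1$, and
$$f(t)=|Q(e^{\mathrm it})|^2f_0(t),\tag{1}$$
where $f_0$ is a strictly positive trigonometric polynomial of degree $r=m-d$. We set $a_j=0$ for the remaining indexes, $A=\sum_j|a_j|$, and $(a*y)_i=\sum_ja_{i-j}y_j$.

**Definition 2.1.** A *shock* for $\gamma$ is a nonzero polynomial $b(z)=\sum_j b_jz^j$ with nonnegative coefficients, divisible by $Q$, such that
$$b_ib_j=0\quad\text{whenever}\quad\gamma(i-j)=0.\tag{2}$$

Dividing by a power of $z$ we may suppose $b_0>0$, and then the degree is at most $m$. So the existence of a shock is decided by finitely many linear programs. If $f>0$, then $b=1$ is a shock. We write $\gamma_b(k)=\sum_jb_jb_{j+k}$.

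If $d=m$, then $f_0$ is constant and $\gamma=f_0\gamma_a$. In this case a shock exists if and only if $Q$ has no negative coefficient.

The first lemma is a variant of a classical argument (Newman [11]).

**Lemma 2.2.** *Let $X\in\mathcal A(\gamma)$ and let $I,J$ be finite. Let $g=g(X_i,\,i\in I)$ be Lipschitz and increasing. Let $h=h(X_j,\,j\in J)$ be Lipschitz, and increasing in each variable that is correlated with some $X_i$, $i\in I$. Then $\operatorname{Cov}(g,h)\ge0$. In particular, uncorrelated subfamilies of $X$ are independent.*

**Proof:** Let $J_0\subset J$ index the variables uncorrelated with all $X_i$, $i\in I$, and let $L$ be a common Lipschitz constant. Both $g$ and $L\sum_{i\in I}X_i-g$ are increasing, so for $j\in J_0$,
$$0\le\operatorname{Cov}(g,X_j)\le L\sum_{i\in I}\gamma(i-j)=0.$$
The inequality follows because $h+L\sum_{j\in J_0}X_j$ is increasing. If $J_0=J$, it applies to $\pm h$. As every Lipschitz function is a difference of increasing Lipschitz functions, independence follows. ∎

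The next lemma extends to arbitrary zeros of $f$ the representation given by Janson [7] for a zero at the origin. Its Hilbert space part belongs to linear interpolation theory (see Lachièze-Rey [9]).

**Lemma 2.3.** *Let $\gamma$ have range $m$ and $X\in\mathcal A(\gamma)$. Then $X=a*Y$, where $Y$ is centered and strictly stationary, $\mathbb EY_0^2=\frac1{2\pi}\int_{-\pi}^{\pi} f_0$, and $(Y_j)_{j\le k}$ is independent of $(Y_j)_{j>k+r}$ for every $k$. If $d=m$, the $Y_j$ are independent.*

**Proof:** With $z=e^{\mathrm it}$, the map $X_k\mapsto z^{-k}$ extends to an isometry of the closed span of $X$ onto $L^2(f\,dt/2\pi)$. By (1), $z^{-k}/Q(z)$ belongs to this space. Let $Y_k$ be the corresponding variable. Only the independence needs proof.

If $|z|=|\zeta|=1$ and $s>0$, then $|z-\zeta|\le|sz-\zeta|+|1-s|\le2|sz-\zeta|$. Thus $|Q(z)/Q(sz)|\le2^d$, and by dominated convergence $1/Q(sz)\to1/Q(z)$ in $L^2(f\,dt)$ as $s\to1$.

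For $s<1$, the function $1/Q(sz)$ is a uniformly convergent series in $1,z,z^2,\dots$ For $s>1$, it is such a series in $z^{-d},z^{-d-1},\dots$ Therefore $Y_k$ lies both in the closed span of $(X_i)_{i\le k}$ and in that of $(X_i)_{i\ge k+d}$. By Lemma 2.2, $(X_i)_{i\le k}$ and $(X_i)_{i>k+m}$ are independent, which concludes the proof. ∎

Tails will be estimated by the iteration used by Fernique [4].

**Lemma 2.4.** *Let $\mathbb E\xi^2\le\sigma^2$ and $T(x)=\mathrm P(|\xi|>x)$. Suppose that, for some $K\ge2$ and $B\ge1$,*
$$T(Kx)\le B\,T(x)^2,\qquad x>0.\tag{3}$$
*Then, with $\beta=\log2/\log K$ and constants depending only on $\sigma,K,B$,*
$$T(x)\le C\exp(-cx^\beta),\qquad x>0.\tag{4}$$

**Proof:** For $x_0=\sigma\sqrt{eB}$, Chebyshev's inequality gives $BT(x_0)\le e^{-1}$. By induction, $BT(K^nx_0)\le\exp(-2^n)$. Now use the monotonicity of $T$. ∎

We also recall Lévy's inequality: for independent symmetric variables, $\mathrm P(|\sum_j\zeta_j|>x)\ge\frac12\mathrm P(\max_j|\zeta_j|>x)$.

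## 3. Controlling the tails

In this section $\gamma$ is admissible with range $m$. We first show that a shock allows arbitrary square integrable tails.

**Lemma 3.1.** *Let $b$ be a shock. There are $\delta>0$ and a stationary Gaussian sequence $G$ such that $G+\delta\,b*\eta\in\mathcal A(\gamma)$ for every i.i.d. sequence $\eta$ with mean $0$ and variance $1$ that is independent of $G$. Moreover, some $X\in\mathcal A(\gamma)$ has no moment of order larger than $2$ and satisfies, for each $\varepsilon>0$ and some $c_\varepsilon>0$,*
$$\mathrm P(|S_n|>n\varepsilon)\ge\frac{c_\varepsilon}{n\log^2n},\qquad n\ge2.\tag{5}$$

**Proof:** For small $\delta$, the sequence $\gamma-\delta^2\gamma_b$ is nonnegative by (2). Its Fourier series $|Q|^2(f_0-\delta^2|b/Q|^2)$ is nonnegative too. Let $G$ be centered Gaussian with this covariance. Then $G$ and $\delta\,b*\eta$ are independent associated sequences, and their sum belongs to $\mathcal A(\gamma)$.

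Now take $\eta_0$ symmetric, with $\mathrm P(|\eta_0|>x)$ of order $(x\log x)^{-2}$, and suppose $b_0>0$. Each of $\eta_1,\dots,\eta_n$ enters $S_n$ with coefficient at least $\delta b_0$. Both remaining assertions follow from Lévy's inequality. ∎

When there is no shock, one large value requires two large values that are either independent or of opposite signs. This is the central step.

**Lemma 3.2.** *If $\gamma$ has no shock, then for every $X\in\mathcal A(\gamma)$ both $X_0$ and $Y_0$ satisfy (4), with $\beta\in(0,1]$, $c$ and $C$ depending only on $\gamma$.*

**Proof:** For $y$ supported in $\{-r,\dots,r\}$, the sequence $b=a*y$ is supported in $I=\{-r,\dots,m\}$. Let $\phi(y)$ be the largest of the numbers
$$\min(b_i^+,b_j^-)\quad(i,j\in I),\qquad\quad\min(|b_i|,|b_j|)\quad(i,j\in I,\ \gamma(i-j)=0).$$
The function $\phi$ is continuous and positively homogeneous. If $y\ne0$ and $\phi(y)=0$, then $b$ is nonzero, has constant sign and satisfies (2). So one of $\pm Q(z)\sum_jy_jz^{j+r}$ would be a shock. By compactness, there is therefore $\kappa>0$ with
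$$\phi(y)\ge\kappa\max_j|y_j|.$$

Put $K=\max(2,2A/\kappa)$ and $T(x)=\mathrm P(|Y_0|>x)$. By Lemma 2.3,
$$\mathrm P\Big(|Y_0|>Kx,\ |Y_j|>x\text{ for some }r<|j|\le m\Big)\le2d\,T(x)^2.$$

Suppose instead that $|Y_0|>Kx$ and $|Y_j|\le x$ for all $r<|j|\le m$. Take $y=(Y_j)_{|j|\le r}$. Then $\phi(y)>2Ax$ and, for $i\in I$,
$$|X_i-b_i|=\Big|\sum_{r<|j|\le m}a_{i-j}Y_j\Big|\le Ax.\tag{6}$$
Hence there are $i,j\in I$ for which one of the following holds:

- $X_i>Ax$ and $X_j<-Ax$;
- $\gamma(i-j)=0$, $|X_i|>Ax$ and $|X_j|>Ax$.

Each such event has probability at most $\mathrm P(|X_0|>Ax)^2$, by association in the first case and by independence in the second. Finally,
$$\mathrm P(|X_0|>Ax)\le(d+1)T(x).\tag{7}$$
So (3) holds with $B=2d+2|I|^2(d+1)^2$. Apply Lemma 2.4 and then (7). ∎

The absence of shocks also prevents variance from escaping to infinity when $\gamma$ is only approximated.

**Lemma 3.3.** *Suppose that $\gamma$ has no shock. Let $\gamma_n$ be admissible, not necessarily of finite range, with $\gamma_n\to\gamma$ pointwise. If $X^{(n)}\in\mathcal A(\gamma_n)$ converges to $X$ in finite dimensional distributions, then $X\in\mathcal A(\gamma)$.*

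**Proof:** The limit is centered, square integrable, strictly stationary and associated. Let $\gamma'\ge0$ be its covariance and $\Delta=\gamma-\gamma'$.

Fix $R\ge1$, and put $V_n=(X^{(n)}_1,\dots,X^{(n)}_R)$ and $V=(X_1,\dots,X_R)$. Choose $M_n\to\infty$ so slowly that $\mathbb E(V_nV_n^{T};|V_n|\le M_n)\to\mathbb E(VV^T)$. On the unit sphere of $\mathbb R^R$ define
$$\nu_n(E)=\mathbb E\big(|V_n|^2;\ |V_n|>M_n,\ V_n/|V_n|\in E\big).$$
These measures have bounded mass. A subsequential limit $\nu$ satisfies
$$\int b_ib_j\,d\nu(b)=\Delta(i-j),\qquad1\le i,j\le R.\tag{8}$$

By association, $\mathbb E\big[(V_{n,i}^+)^2(V_{n,j}^-)^2\big]\le\gamma_n(0)^2$. The Cauchy–Schwarz inequality then gives
$$\int b_i^+b_j^-\,d\nu_n\le\gamma_n(0)\,\mathrm P(|V_n|>M_n)^{1/2}\longrightarrow0.$$
Thus $\nu$-almost every $b$ has constant sign. As $R$ is arbitrary, $0\le\Delta\le\gamma$. By (8), $\nu$-almost every $b$ also satisfies (2).

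Let $\mathcal C$ be the convex hull of the sequences $\gamma_b$, where $b=(b_0,\dots,b_m)$ is a nonnegative unit vector satisfying (2). It is a compact subset of a finite dimensional space. Suppose $\Delta(0)>0$. Summing (8) along diagonals shows that the sequence $(1-|k|/R)^+\Delta(k)/\Delta(0)$ belongs to $\mathcal C$. Letting $R\to\infty$, we find that $\Delta$ is a finite sum $\sum_l s_l\gamma_{b^{(l)}}$ with $s_l>0$ and $b^{(l)}$ as above.

Since $\gamma'$ is positive semidefinite, $s_1|b^{(1)}(e^{\mathrm it})|^2\le f(t)$. So $Q$ divides $b^{(1)}$, which is then a shock. This contradiction gives $\Delta(0)=0$, whence $\nu=0$ for every $R$, and $\Delta=0$. ∎

No positive exponent in Lemma 3.2 serves for all covariances.

**Lemma 3.4.** *For every odd $p\ge1$ there are a finite range covariance $\gamma$ without shocks and $X\in\mathcal A(\gamma)$ such that*
$$\mathrm P(|S_n|>x)\ge c\exp(-Cx^{2/p}),\qquad n\ge1,\ x>0.$$

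**Proof:** Let $L=4p+2$, $t_l=2\pi l/L$ and $v_l=(1,\cos t_l,\sin t_l)$. Given independent standard Gaussian vectors $G_j$ in $\mathbb R^3$, define
$$Z_{j,l}=\langle v_l,G_j\rangle^p,\qquad X_i=\sum_{l=0}^{L-1}Z_{i-l,l}.$$
As $\langle v_l,v_{l'}\rangle=1+\cos(t_l-t_{l'})\ge0$, this centered stationary sequence is associated. Its covariance vanishes for $|k|\ge L$ and for $|k|=L/2$, and
$$f(t)=\mathbb E\Big|\sum_{l=0}^{L-1}Z_{0,l}e^{\mathrm ilt}\Big|^2.$$
Since $Z_{0,l}$ is a trigonometric polynomial of degree at most $p$ in $t_l$, we have $f(t_k)=0$ for $p<k<L-p$.

A shock with $b_0>0$ has degree less than $L$ and vanishes at these points $e^{\mathrm it_k}$. By discrete Fourier inversion, $b_l=P(t_l)$ for $0\le l<L$, where $P$ is a trigonometric polynomial of degree at most $p$. By (2), $b_lb_{l+L/2}=0$ for $0\le l<L/2$. So $P$ has at least $2p+1$ zeros and vanishes identically. Hence there is no shock.

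Grouping the terms of $S_n$ by $j$ gives independent symmetric summands, one of which is $Z_{n,0}$. Lévy's inequality yields the lower bound. ∎

## 4. Controlling the Laplace transform

We give two conditions on $\gamma$ under which there is $q\ge2$ such that
$$\log\mathbb Ee^{\lambda X_0}\le C(\lambda^2+|\lambda|^q)\qquad\text{for all }\lambda\in\mathbb R,\ X\in\mathcal A(\gamma).\tag{9}$$

Write $U\preceq V$ if $\mathbb E\Phi(U)\le\mathbb E\Phi(V)$ for all convex $\Phi$. We use the following standard fact, for square integrable $U$ and $D$ with $\mathbb ED=0$:
$$\mathbb E\big(Dg(U)\big)\ge0\ \text{ for all increasing Lipschitz }g\quad\Longrightarrow\quad U\preceq U+D.\tag{10}$$
It follows from $\Phi(U+D)\ge\Phi(U)+\Phi'(U)D$, applied to smooth approximations of the functions $(x-u)^+$.

**Lemma 4.1.** *Let $\xi$ be centered, nondegenerate and satisfy (4). Suppose that $\xi\preceq\sum_{k=1}^Lc_k\xi_k$, where the $\xi_k$ are independent copies of $\xi$ and $0<|c_k|<1$. Then $\sum_k|c_k|^q=1$ for some $q\ge2$, and*
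$$\log\mathbb Ee^{\lambda\xi}\le C(\lambda^2+|\lambda|^q),\qquad\lambda\in\mathbb R,$$
*where $C$ depends only on the $c_k$ and on the constants in (4).*

**Proof:** Comparing variances gives $\sum c_k^2\ge1$, so $q\ge2$ exists. Let $\zeta$ be the difference of two independent copies of $\xi$. Then $\zeta\preceq\sum|c_k|\zeta_k$, for independent copies $\zeta_k$ of $\zeta$. By Jensen's inequality it suffices to bound $\Lambda(\lambda)=\log\mathbb Ee^{\lambda\zeta}$ for $\lambda\ge0$.

Put $\rho=\max|c_k|$ and $\mu_n=\mathbb E\zeta^n/n!$, which is zero for odd $n$. The convex order gives
$$\mu_n\le\rho^n\sum_{n_1+\dots+n_L=n}\mu_{n_1}\cdots\mu_{n_L}.$$
Choose $n_0\ge1$ with $(n+1)^L\rho^n\le\frac12$ for $n\ge n_0$, and then $R$ with $\mu_n\le R^n$ for $n<n_0$. If $n\ge n_0$ and $\mu_j\le R^j$ for all $j<n$, then
$$\mu_n\le L\rho^n\mu_n+(n+1)^L\rho^nR^n\le\tfrac12\mu_n+\tfrac12R^n.$$
Since $\mu_n$ is finite by (4), induction gives $\mu_n\le R^n$ for all $n$. Thus $\Lambda(\lambda)\le2R^2\lambda^2$ for $\lambda\le\lambda_0=1/(2R)$.

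In particular, $\Lambda(\lambda)\le C\lambda^q$ on $[\lambda_0\min|c_k|,\lambda_0]$. The inequality $\Lambda(\lambda)\le\sum_k\Lambda(|c_k|\lambda)$ extends this bound, with the same constant, successively up to $\lambda_0\rho^{-1},\lambda_0\rho^{-2},\dots$ ∎

**Lemma 4.2.** *If $\gamma$ has range $m$, $d=m$, and $Q$ has a negative coefficient, then (9) holds.*

**Proof:** The $Y_j$ are independent and, as there is no shock, satisfy (4). For $w\in(0,\infty)^{2m+1}$ write
$$U=\sum_{i=0}^{2m}w_iX_i=\sum_{j=-m}^{2m}u_jY_j,\qquad u_j=\sum_{i=0}^{2m}w_ia_{i-j}.$$
For $j<j'$, some coordinate of $w$ appears in exactly one of the linear forms $u_j,u_{j'}$. Indeed, take $w_j$ if $j\ge0$, $w_{j'+m}$ if $j'\le m$, and $w_{j+m}$ otherwise. We may therefore fix $w$ so that all the $|u_j|$ are distinct. Let $|u_l|$ be the largest.

As $Q$ has coefficients of both signs, there is $i\in\mathbb Z$ with $a_{i-l}u_l<0$. For small $\delta>0$,
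$$U+\delta X_i=\sum_ju_j'Y_j,\qquad\max_j|u'_j|<|u_l|.$$
Jensen's inequality gives $u_lY_l\preceq U$. Association and (10) give $U\preceq U+\delta X_i$. After division by $u_l$, Lemma 4.1 applies to $Y_l$. Since $X_0=\sum_ja_jY_{-j}$, (9) follows. ∎

The second condition does not require finite range.

**Lemma 4.3.** *Let $\gamma$ be admissible with $\sum_kk^2\gamma(k)<\infty$. Let $\Theta$ be a finite nonempty set of zeros of $f$, and put*
$$w_k=\frac1{|\Theta|}\sum_{\theta\in\Theta}\cos k\theta,\qquad N=\{k\in\mathbb Z:\gamma(k)>0,\ w_k<0\}.$$
*Suppose that $N$ is finite, that $w_k>-1$ on $N$, and that $\gamma(k-l)=0$ for distinct $k,l\in N$. Then (9) holds, with $q$ determined by $\sum_{k\in N}|w_k|^q=1$.*

**Proof:** The set $N$ is symmetric, and it is nonempty because $\sum_k\gamma(k)w_k=0$. For $0<s<1$, let $P_s(u)=\sum_ks^{|k|}e^{\mathrm iku}$ be the Poisson kernel. For $0<|u|\le\pi$ we have $|u|P_s(u)\le2\pi$, and $P_s(u)\to0$ as $s\uparrow1$. Also $f(\theta+u)\le Cu^2$ for $\theta\in\Theta$. By dominated convergence,
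$$\mathbb E\Big|\sum_ks^{|k|}e^{\mathrm ik\theta}X_k\Big|^2=\frac1{2\pi}\int_{-\pi}^{\pi}P_s(u)^2f(\theta+u)\,du\longrightarrow0.$$
Hence $\sum_ks^{|k|}w_kX_k\to0$ in $L^2$.

Define $D_j=\sum_{k\in N}|w_k|X_{j+k}-X_j$. Then
$$D_0=\lim_{s\uparrow1}\sum_{k\notin N\cup\{0\}}s^{|k|}w_kX_k\quad\text{in }L^2.$$
In this sum, every variable correlated with $X_0$ has a nonnegative coefficient. Lemma 2.2 and a passage to the limit give
$$\operatorname{Cov}\big(g(X_0),h(D_0)\big)\ge0\tag{11}$$
for all increasing Lipschitz $g,h$. By (10), $X_0\preceq\sum_{k\in N}|w_k|X_k$, and the variables on the right are independent. In view of Lemmas 2.4 and 4.1, it remains to prove (3) for $T(x)=\mathrm P(|X_0|>x)$.

Let $\ell=|N|$, $\rho=\max_{k\in N}|w_k|<1$ and $K=2\ell/(1-\rho)$. Let $E$ be the event that, for some $j\in N\cup\{0\}$, one of the following holds:

- $X_j>x$ and $D_j<-(\ell+1)x$;
- two of the variables $X_{j+k}$, $k\in N$, exceed $x$.

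For fixed $j$, the first event has probability at most $(\ell+1)T(x)^2$, by (11) applied to approximations of indicators. The second has probability at most $\ell^2T(x)^2$, by independence. So $\mathrm P(E)\le CT(x)^2$.

Outside $E$, if $j\in N\cup\{0\}$ and $X_j>Kx$, then
$$\rho\max_{k\in N}X_{j+k}^+\ \ge\ \sum_{k\in N}|w_k|X_{j+k}-(\ell-1)x\ \ge\ X_j-2\ell x\ >\ \rho X_j.$$
Suppose that $X_0>Kx$ outside $E$. Using this inequality twice, we find $k,l\in N$ with $X_{k+l}>X_k>X_0$. Then $l\ne-k$, and both $X_{k+l}$ and $X_{k-k}$ exceed $x$, which is impossible outside $E$. Thus $\mathrm P(X_0>Kx)\le CT(x)^2$. The same holds for $-X$, proving (3). ∎

For an example, take $0<s<1$ and
$$f(t)=(2\cos t-s)^2\Big(2\cos t+\frac{3+s^2}{2s}\Big).$$
Then $\gamma(1)=0$, $\gamma(2)=3(1-s^2)/(2s)$ and $\gamma(3)=1$. The lemma applies with $\Theta=\{\arccos(s/2)\}$ and $N=\{\pm2,\pm3\}$. For $s=\frac12$ the covariances are proportional to $85,0,36,16,0,\dots$, and $q<7$.

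For $s=2\cos(2\pi/5)$ we may add $\delta\sum_{j\ge2}2^{-j}(\cos5jt-1)$ to $f$. This term vanishes to second order at $\pm2\pi/5$, so for small $\delta>0$ the covariance remains admissible, with the same set $N$. We obtain a geometrically decreasing covariance of infinite range for which the Laplace transform assumption of [12] is redundant.

## 5. Bounded and Gaussian variables

Here $\gamma$ is again admissible with range $m$.

**Lemma 5.1.** *If $f>0$, then $\mathcal A(\gamma)$ contains a bounded sequence. If $\mathcal A(\gamma)$ contains a bounded sequence, then $Q$ has a nonzero multiple of degree at most $m$ with nonnegative coefficients.*

**Proof:** Consider the finite dimensional space of even sequences that vanish wherever $\gamma$ does. In this space, the covariances of bounded stationary associated sequences form a convex set $\mathcal K$, as one sees by taking independent sums. Truncating Gaussian sequences shows that the closure of $\mathcal K$ contains every admissible element of the space. If $f>0$, then $\gamma$ is interior to this closure, and so belongs to $\mathcal K$.

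Now let $X\in\mathcal A(\gamma)$ be bounded. Choose $x$ so that the event $\{|Y_j|\le x,\ r<|j|\le m\}$ has positive probability. On this event $Y_0$ is bounded, by (6) and the injectivity of $y\mapsto a*y$ on finitely supported sequences. The event is independent of $Y_0$, so $Y_0$ is bounded.

The support $\Omega\subset\mathbb R^{\mathbb Z}$ of the law of $Y$ is therefore compact, and its projections are the supports of the marginal laws. By Lemma 2.3, any two elements of $\Omega$ can be glued: for each $k$, some element of $\Omega$ agrees with the first at the indexes $j\le k$ and with the second at the indexes $j>k+r$.

Let $\mu$ be the essential infimum of $X_0$, so that $a*y\ge\mu$ for all $y\in\Omega$. By association, $\mathrm P(X_i\le\mu+1/n,\ |i|\le n)>0$ for every $n$. Compactness gives $y^*\in\Omega$ with $a*y^*\equiv\mu$.

As $Y_0$ is nondegenerate, gluing gives $y'\in\Omega$ that agrees with $y^*$ at the indexes $j<-r$ and has $y'_0\ne y_0^*$. Let $k$ be the first index at which they differ. Glue again to obtain $y''\in\Omega$ equal to $y'$ for $j\le k$ and to $y^*$ for $j>k+r$. Then $y''-y^*$ is nonzero and supported in $\{k,\dots,k+r\}$, while
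$$a*(y''-y^*)=a*y''-\mu\ge0.$$
After a shift, this is the required multiple of $Q$. ∎

We next use the Darmois–Skitovich theorem [8, Chapter 3]: if two linear forms in finitely many independent variables are independent, then each variable with a nonzero coefficient in both forms is Gaussian.

**Lemma 5.2.** *Suppose $d=m$. Every member of $\mathcal A(\gamma)$ is Gaussian if and only if*
$$\gamma(k)=0\ \text{ and }\ a_ja_{j+k}\ne0\quad\text{for some }j,k.\tag{12}$$

**Proof:** Under (12), $X_0$ and $X_k$ are independent linear forms in the i.i.d. sequence $Y$, and both involve $Y_{-j}$. So $Y$ is Gaussian, and so is $X$.

Suppose that (12) fails. Let $G_j$ be independent standard Gaussian variables and $\varphi(x)=x+\delta\arctan x$, with $0<\delta\le1$. Put $Y_j=\sigma\varphi(G_j)$, with $\sigma$ chosen so that $\mathbb EY_j^2=f_0$. Then $X=a*Y$ has covariance $\gamma$. It is not Gaussian, because its closed span contains the non-Gaussian variable $Y_0$.

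To prove association we use the Gaussian interpolation formula [5], in the manner of [13]. Let $G^t=tG+\sqrt{1-t^2}\,G'$, where $G'$ is an independent copy of $G$, and let $X^t$ be built from $G^t$. For smooth increasing Lipschitz functions $g,h$ of finitely many coordinates,
$$\operatorname{Cov}\big(g(X),h(X)\big)=\sigma^2\int_0^1\sum_{i,k}\mathbb E\Big[\partial_ig(X)\,\partial_kh(X^t)\sum_ja_{i-j}a_{k-j}\varphi'(G_j)\varphi'(G_j^t)\Big]dt.$$
If $\gamma(i-k)=0$, every term of the sum over $j$ vanishes. Otherwise this sum is at least $\gamma(i-k)/f_0-3\delta A^2$, since $1\le\varphi'\le1+\delta$. For small $\delta$ all these sums are nonnegative, so $X$ is associated. ∎

## 6. Main results

**Theorem 6.1.** *For an admissible covariance $\gamma$ of finite range, the following are equivalent.*

*(a) There is no shock for $\gamma$.*

*(b) There are $\alpha\in(0,1]$ and $c,C>0$ such that, for all $X\in\mathcal A(\gamma)$, $n\ge1$ and $\varepsilon>0$,*
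$$\mathrm P\Big(\frac1n|S_n|>\varepsilon\Big)\le C\exp\Big(-c\min\big(n\varepsilon^2,(n\varepsilon)^\alpha\big)\Big).\tag{13}$$

*(c) Every member of $\mathcal A(\gamma)$ has a finite moment of some order larger than $2$.*

*(d) If $X^{(n)}\in\mathcal A(\gamma_n)$ and $\gamma_n\to\gamma$ pointwise, then every limit point of $X^{(n)}$ in finite dimensional distributions has covariance $\gamma$.*

*If these conditions fail, some member of $\mathcal A(\gamma)$ satisfies the polynomial lower bound (5). No single $\alpha>0$ is valid in (b) for all covariances satisfying (a).*

**Proof:** Assume (a). By Lemma 3.2, there is $\alpha\in(0,1]$ with $\mathbb E\exp(2|X_0|^\alpha)\le C$ throughout $\mathcal A(\gamma)$. Splitting the indexes modulo $m+1$ decomposes $S_n$ into $m+1$ sums, each of at most $n$ independent copies of $X_0$. Let $S'$ be one of them and $x=n\varepsilon/(m+1)$. We may assume $x^2\ge n$, as otherwise (13) holds by the choice of $C$.

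For $0<\lambda\le x^{\alpha-1}$ we have $\lambda\min(X_0,x)\le|X_0|^\alpha$. From $e^v\le1+v+\frac12v^2e^{v^+}$ we get $\mathbb Ee^{\lambda\min(X_0,x)}\le1+C_1\lambda^2$. Consequently,
$$\mathrm P(S'>x)\le Cx^2e^{-2x^\alpha}+\exp(-\lambda x+C_1n\lambda^2).$$
Choose $\lambda=\min\big(x/(2C_1n),\,x^{\alpha-1}\big)$, treat $-X$ in the same way, and add the bounds. This gives (b).

Taking $n=1$ in (b) gives (c), and Lemma 3.1 shows that (c) implies (a). Lemma 3.3 shows that (a) implies (d). If there is a shock, apply Lemma 3.1 to i.i.d. sequences $\eta^{(n)}$ of mean $0$ and variance $1$ that tend to zero in probability. The limit is $G$, whose variance is smaller than $\gamma(0)$, so (d) fails.

The last two assertions follow from Lemmas 3.1 and 3.4. ∎

Call $\gamma$ *sum-free* if there are no $k,l\ge1$, equal or not, with $\gamma(k)\gamma(l)\gamma(k+l)>0$.

**Theorem 6.2.** *Let $\gamma$ be admissible, of range $m$, and without shocks.*

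*(i) Suppose that $d=m$, or that $\gamma$ is sum-free and $Q$ has simple roots. Then (9) holds for some $q\ge2$ and, for all $X\in\mathcal A(\gamma)$, $n\ge1$ and $\varepsilon>0$,*
$$\mathrm P\Big(\frac1n|S_n|>\varepsilon\Big)\le2\exp\Big(-cn\min\big(\varepsilon^2,\varepsilon^{q/(q-1)}\big)\Big).\tag{14}$$

*(ii) Suppose that $d=m$, or that $\gamma(1),\dots,\gamma(m)$ are all positive. Then no member of $\mathcal A(\gamma)$ is bounded.*

*(iii) Suppose that $d=m$ and (12) holds. Then every member of $\mathcal A(\gamma)$ is Gaussian. Moreover, if $X^{(n)}\in\mathcal A(\gamma_n)$ and $\gamma_n\to\gamma$ pointwise, then $X^{(n)}$ converges in finite dimensional distributions to the centered Gaussian sequence with covariance $\gamma$.*

**Proof:** (i) If $d=m$, use Lemma 4.2. In the sum-free case, let $\Theta$ be the set of all zeros of $f$ in $(-\pi,\pi]$. It is nonempty, since $1$ is not a shock. If $w_k=-1$ for some $k\in N$, every root of $Q$ is a root of $1+z^{|k|}$. As the roots are simple, this polynomial would be a shock. Sum-freeness gives $\gamma(k-l)=0$ for distinct $k,l\in N$, so Lemma 4.3 applies.

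In both cases, Hölder's inequality over the residue classes modulo $m+1$ gives
$$\log\mathbb Ee^{\lambda S_n}\le\frac n{m+1}\log\mathbb Ee^{(m+1)\lambda X_0}\le Cn(\lambda^2+|\lambda|^q).$$
Markov's inequality then yields (14).

(ii) Under either assumption, the multiple of $Q$ provided by Lemma 5.1 would be a shock.

(iii) The first assertion is Lemma 5.2. The laws of $X^{(n)}$ are tight, and by Lemma 3.3 all their limit points belong to $\mathcal A(\gamma)$. ∎

The two covariances in the introduction have spectral densities $|P(e^{\mathrm it})|^2$ with, respectively,
$$P(z)=16+8z-z^2+8z^3+16z^4,\qquad P(z)=8+4z-z^2+4z^3+8z^4.$$
With $u=z+z^{-1}$, the function $z^{-2}P(z)$ equals $16u^2+8u-33$ in the first case and $8u^2+4u-17$ in the second. Each quadratic has two roots in $(-2,2)$, so $d=m=4$, and the negative coefficient excludes shocks. Parts (i) and (ii) apply to both examples. The first has non-Gaussian realizations by Lemma 5.2, while the second satisfies (12) with $k=2$.

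Note that Theorem 6.2 (i) cannot hold for all covariances without shocks, by Lemma 3.4. We have not determined the best exponent in (13) for a given $\gamma$, and for infinite range we have only the sufficient condition of Lemma 4.3.
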